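\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\USB}{\mathcal{U}_{\mathcal{S}}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\lo}{\underline{\delta}}
\newcommand{\hi}{\bar{\delta}}
\newcommand{\hW}{\widehat{W}}
\DeclareMathOperator{\conv}{conv}

\title{Smooth Uncertainty Sets with Recourse:\\
A Dichotomy for Fully Adjustable Robust Network Flows}
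\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-stage robust network flow problems, such as transshipment planning, in which the flow is chosen after the demands are observed. These problems are NP-hard under standard uncertainty sets and are usually approximated by affine decision rules. We prove that they become tractable under the \emph{smooth uncertainty set} of Goldberg, Poss and Shtern, which bounds pairwise differences of the uncertain parameters. For every network and every $\epsilon>0$, a linear program of size polynomial in the input and in $1/\epsilon$ gives the fully adjustable worst-case cost of every first-stage decision within a factor $1+\epsilon$. Affine rules lose a factor of at most $2$, which is tight, and exact solution is weakly NP-hard. The positive results hold for all polytopes defined by weighted pairwise differences, and this is the exact limit of tractability. If a class of polytopes is closed under products and intersections with boxes and contains any other polytope, then no finite factor is achieved by affine rules, by linear programs of polynomial size or, unless $\mathrm P=\mathrm{NP}$, by any polynomial-time algorithm.
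\end{abstract}

\section{Introduction}\label{sec:intro}

Many robust optimization models contain decisions that can wait until the uncertain data is known. Such adjustable problems are NP-hard in general, and the standard remedy is to restrict the delayed decisions to affine functions of the data \citep{bental2004}. This paper concerns one of the most common kinds of recourse, a network flow. We ask which models of dependence among the uncertain parameters allow the problem to be solved without that restriction.

Consider a directed network with nodes $\{0\}\cup[n]$, where $[n]=\{1,\dots,n\}$, and a set $\A$ of $m$ arcs with costs $c_a\ge0$. Node $0$ is an unlimited source and sink. We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\X}\; f^\top x+W(x),\qquad W(x)=\max_{\delta\in\U}Q(x,\delta),
\end{equation}
where $\U\subset\R^n$ is the uncertainty set and
\begin{subequations}\label{eq:recourse}
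\begin{align}
Q(x,\delta)=\min_{z}\quad & c^\top z\\
\text{subject to}\quad & \sum_{a\in\A_i^{in}}z_a-\sum_{a\in\A_i^{out}}z_a=w_i\delta_i-y_i, && i\in[n],\\
& 0\le z_a\le u_a, && a\in\A.
\end{align}
\end{subequations}
We set $Q=+\infty$ when \eqref{eq:recourse} is infeasible. The first-stage decision $x$ consists of the exposures $w\in\R^n_+$, the stocks $y\in\R^n$, the capacities $u\in\R^\A_+$ and possibly further variables. It ranges over a rational polytope $\X$ on which $f^\top x\ge0$, and any of its components may be fixed. Parallel arcs give convex piecewise linear costs. Since some optimal flow is acyclic, an uncapacitated arc can be given a large fixed capacity.

\citet{gps2025} recently proposed to model dependence through a weighted graph $G=([n],E,\gamma)$ and the \emph{smooth uncertainty set}
\begin{equation}\label{eq:smooth}
\USB=\left\{\delta\in\R^n \;\middle|\; |\delta_i-\hat\delta_i|\le\gamma_{ii}\ \ \forall i\in[n],\quad |\delta_i-\delta_j|\le\gamma_{ij}\ \ \forall\{i,j\}\in E\right\}.
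\end{equation}
This set is a \emph{lattice}: together with $\delta$ and $\delta'$, it contains their componentwise maximum $\delta\vee\delta'$ and minimum $\delta\wedge\delta'$. By a theorem of \citet{veinott1989}, a polyhedron is a lattice if and only if it can be described by inequalities of the form
\begin{equation}\label{eq:weighted}
\alpha\delta_i-\beta\delta_j\le\gamma,\qquad \alpha,\beta\ge0.
\end{equation}
Thus, the polytopes that are lattices are the weighted, possibly asymmetric, versions of $\USB$.

Three of the applications for which $\USB$ was proposed lead to problem \eqref{eq:prob}.
\begin{description}
\item[Transshipment planning.] Retailer $i$ orders $y_i$ units and then observes its demand. Arcs between retailers carry transshipments, while the arcs $(0,i)$ and $(i,0)$ carry the backlogging and holding costs \citep{herer2006}. This is the model that \citet{gps2025} approximate with affine rules.
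\item[Renewable generation.] Here $w_i$ is the capacity installed at site $i$ and $-\delta_i$ is the output per unit. The recourse dispatches power in a transport model of the grid.
\item[Radiotherapy planning.] Here $w_i$ is the physical dose in voxel $i$, $\delta_i$ is its radiosensitivity and $y_i$ is the prescription. Arcs between $0$ and $i$ penalize overdosing and underdosing.
\end{description}

Under the usual uncertainty sets, problem \eqref{eq:prob} is hard. Already checking the feasibility of a first-stage decision is NP-hard under budgeted uncertainty, and the known tractable cases restrict the network, for instance to an arborescence \citep{atamturk2007}; see also \citet{minoux2010}. Affine rules for network problems are studied by \citet{poss2013}, and \citet{simchilevi2019} prove their optimality for a class of problems on trees. For general linear recourse they can lose a factor polynomial in the dimension \citep{bertsimas2012}.

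The closest earlier work uses supermodularity. It is classical that the cost of a network flow is supermodular in the demands \citep{gale1981,topkis1998}, and \citet{long2024} exploit such structure in distributionally robust models. \citet{iancu2013} bring lattices into adjustable robust optimization, and obtain optimality results for affine policies when the vertices of the uncertainty set form a sublattice of $\{0,1\}^n$. On such a set, and in particular on a box, $W(x)$ can be evaluated by submodular minimization. This does not settle the case of $\USB$, whose vertices can take exponentially many values in a single coordinate. Methods for continuous submodular minimization \citep{bach2019,axelrod2020} give additive guarantees, with running times polynomial in the Lipschitz constant rather than in its logarithm. To our knowledge, neither an approximation scheme nor a compact formulation with a guarantee was known for problem \eqref{eq:prob} under $\USB$.

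We show that smooth uncertainty makes problem \eqref{eq:prob} tractable on every network, and that the sets \eqref{eq:weighted} are the largest class with this property, in a sense made precise below. In Section~\ref{sec:affine}, we prove that affine rules lose a factor of at most $2$. Section~\ref{sec:compact} contains the main result, Theorem~\ref{thm:main}: a linear program of size polynomial in the input and in $1/\epsilon$ approximates $W$ within a factor $1+\epsilon$, simultaneously for all $x$. In this program the flow on an arc depends on a single scalar, the price at its tail, rather than on the demand vector. In Section~\ref{sec:exact}, we show that exact solution takes polynomial time if either the costs or the bounds $\gamma$ are small integers, and is NP-hard otherwise. Section~\ref{sec:converse} proves the converse, Theorem~\ref{thm:dichotomy}: once a single pattern of dependence that is not a lattice is allowed, no finite approximation factor is possible. Section~\ref{sec:conclusion} concludes the paper.

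\section{Extreme Scenarios and Affine Decision Rules}\label{sec:affine}

In this section we obtain a first estimate of $W$, which later controls all discretization errors. The following assumption applies until the end of Section~\ref{sec:exact}.

\begin{assumption}\label{ass:lattice}
The set $\U$ is a nonempty rational polytope, given by linear inequalities, and is a lattice. The costs $c_a$ are integers.
\end{assumption}

Integrality of the costs is obtained by scaling. We write $C=\max\{1,\sum_a c_a\}$. If $\lo$ minimizes the sum of the coordinates over $\U$, then $\lo\wedge\delta=\lo$ for every $\delta\in\U$. Thus $\U$ has a least element $\lo$, and likewise a greatest element $\hi$, and both are found by linear programming. For $\USB$, they are the vectors that \citet{gps2025} compute by shortest paths. Let $\B=[\lo,\hi]$ be the box that they span.

For a price vector $p\in\R^n$, always extended by $p_0=0$, the dual objective of \eqref{eq:recourse} is
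\[
\Phi(x;p,\delta)=\sum_{i\in[n]}p_i(w_i\delta_i-y_i)-\sum_{a=(i,j)\in\A}u_a\,(p_j-c_a-p_i)_+ .
\]

\begin{lemma}\label{lem:dual}
We have $\Phi(x;p,\delta)\le Q(x,\delta)$ for every $p$. If $Q(x,\delta)$ is finite, equality holds for some integer $p\in[-C,C]^n$. Consequently, whenever both values are finite,
\begin{equation}\label{eq:lipschitz}
|Q(x,\delta)-Q(x,\delta')|\le C\sum_{i\in[n]}w_i|\delta_i-\delta'_i|.
\end{equation}
\end{lemma}
\begin{proof}
The inequality is weak duality. The residual network of an optimal flow has no negative cycle. Let $d_i$ be the least cost of a residual path ending at $i$, the empty path included. Then $d_i$ is an integer in $[-C,0]$, and $p_i=d_i-d_0$ satisfies complementary slackness. Using the optimal prices of one scenario in the other gives \eqref{eq:lipschitz}.
\end{proof}

The function $Q$ is convex in $x$ for fixed $\delta$, and convex in $\delta$ for fixed $x$. The next result bounds it in terms of the two extreme scenarios. Reductions of robust feasibility to two extreme scenarios are familiar for monotone physical flows \citep{misra2020}; here we also need the cost.

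\begin{proposition}\label{prop:affine}
If $Q(x,\lo)$ and $Q(x,\hi)$ are finite, then there is an affine rule $z(\delta)$ that is feasible for \eqref{eq:recourse} on all of $\B$ and satisfies
\begin{equation}\label{eq:two}
Q(x,\delta)\le c^\top z(\delta)\le Q(x,\lo)+Q(x,\hi)\le 2W(x),\qquad\forall\delta\in\B.
\end{equation}
In particular, restricting \eqref{eq:prob} to affine rules does not change the set of feasible first-stage decisions, and at most doubles the optimal value.
\end{proposition}
\begin{proof}
Let $\underline z$ and $\bar z$ be optimal flows for $\lo$ and $\hi$. Their difference $d=\bar z-\underline z$ has net inflow $w_i(\hi_i-\lo_i)\ge0$ at each $i\in[n]$. Reverse the arcs with $d_a<0$ and decompose $|d|$ into paths and cycles. This gives $d=d^0+\sum_{i\in[n]}d^i$, where $d^0$ is a circulation, $d^i$ sends $w_i(\hi_i-\lo_i)$ units from $0$ to $i$, and every nonzero entry of these vectors has the sign of the corresponding entry of $d$. Define
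\[
z(\delta)=\underline z+\sum_{i:\,\hi_i>\lo_i}\frac{\delta_i-\lo_i}{\hi_i-\lo_i}\,d^i .
\]
This flow has the required balances. For $\delta\in\B$ the coefficients lie in $[0,1]$, so $z_a(\delta)$ lies between $\underline z_a$ and $\bar z_a$. Hence $0\le z(\delta)\le u$ and $z(\delta)\le\underline z+\bar z$, and \eqref{eq:two} follows from $c\ge0$.
\end{proof}

The factor $2$ cannot be improved, as the following example shows.

\begin{example}\label{ex:two}
Let $0<\nu\le1/2$ and $\USB=\{\delta\in[0,1]^2: |\delta_1-\delta_2|\le1-\nu\}$. Fix $w=(1,1)$ and $y=(1-\nu,\nu)$. The arcs $(0,1)$ and $(2,0)$ have cost $1$, the arcs $(1,0)$ and $(0,2)$ are free, and there are no capacities. Then $Q=(\delta_1-1+\nu)_++(\nu-\delta_2)_+$, so $W=\nu$. The scenario $(1-\nu,\nu)$ equals $(1-\nu)\cdot(1,\nu)+\nu\cdot(0,\nu)$, a convex combination of two points of $\USB$. In this scenario every feasible affine rule therefore sends at least $(1-\nu)\nu$ units on $(0,1)$, and by symmetry also on $(2,0)$. Its cost is at least $2(1-\nu)W$.
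\end{example}

Let $\X_0$ be the set of $x\in\X$ for which \eqref{eq:recourse} is feasible at $\lo$ and at $\hi$. By Proposition~\ref{prop:affine}, this is the part of $\X$ on which $W$ is finite. We assume that it is nonempty. It can be described by two auxiliary flows or, in the space of $x$, by the cut conditions for the two scenarios. By Lemma~\ref{lem:dual}, the epigraph of $W$ is the polyhedron
\begin{equation}\label{eq:epi}
\left\{(x,\tau)\;\middle|\; x\in\X_0,\quad \tau\ge\Phi(x;p,\delta)\ \text{ for all integer }p\in[-C,C]^n\text{ and vertices }\delta\text{ of }\U\right\}.
\end{equation}
It has exponentially many inequalities, each of polynomial encoding length.

\section{Compact Reformulations of the Fully Adjustable Problem}\label{sec:compact}

By a \emph{linear formulation} of a function, we mean a system of linear constraints in $(x,\tau)$ and auxiliary variables whose projection is the epigraph of the function. In Section~\ref{sec:prices} we derive an exact formulation of $W$ of pseudopolynomial size. In Sections~\ref{sec:smoothing} and~\ref{sec:scenarios} we compress it to polynomial size.

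\subsection{Flows Indexed by Prices}\label{sec:prices}

Let $\Theta\subset\R$ be a finite or discrete grid whose convex hull contains $[-2C,2C]$. A \emph{$\Theta$-schedule} is a family $Z=(Z_a)_{a\in\A}$ of continuous functions such that $Z_a(0)=0$ and $Z_a$ is affine, with slope in $[0,u_a]$, between consecutive points of $\Theta$. The slope at $\theta$ may be read as the flow sent on arc $a$ when the price at its tail is $\theta$. Define
\[
\Lag(Z;p,\delta)=\sum_{i\in[n]}p_i(w_i\delta_i-y_i)-\sum_{a=(i,j)\in\A}\bigl(Z_a(p_j-c_a)-Z_a(p_i)\bigr).
\]
The bounds on the slopes imply $\Lag(Z;p,\delta)\ge\Phi(x;p,\delta)$. Unlike $\Phi$, the function $\Lag$ separates over the nodes:
\begin{equation}\label{eq:separate}
\begin{aligned}
\Lag(Z;p,\delta)&=-F_0(0)+\sum_{i\in[n]}\bigl(p_i(w_i\delta_i-y_i)-F_i(p_i)\bigr),\\
F_i(\theta)&=\sum_{a\in\A_i^{in}}Z_a(\theta-c_a)-\sum_{a\in\A_i^{out}}Z_a(\theta).
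\end{aligned}
\end{equation}

A \emph{scenario lattice} is a lattice $D\subseteq\Gamma_1\times\dots\times\Gamma_n$, with finite sets $\Gamma_i\subseteq[\lo_i,\hi_i]$, such that $\U\subseteq\conv D$. It contains $\lo$ and $\hi$, since these are vertices of $\B$. For $g\in\Gamma_i$, let $\mu^{ig}$ be the least element of $D$ whose $i$th coordinate is at least $g$. For $x\in\X_0$, we define
\begin{equation}\label{eq:hatW}
W_D(x)=\max_{\delta\in D}Q(x,\delta),\qquad
\hW(x)=\min_{\Theta\text{-schedules }Z}\ \max_{\delta\in D,\ p\in[-C,C]^n}\Lag(Z;p,\delta).
\end{equation}

\begin{lemma}\label{lem:lp}
We have $W\le W_D\le\hW$ on $\X_0$. Given a finite $\Theta$, the sets $\Gamma_i$ and the vectors $\mu^{ig}$, a linear formulation of $\hW$ can be written in polynomial time.
\end{lemma}
\begin{proof}
The first inequality follows from the convexity of $Q(x,\cdot)$, and the second from $\Lag\ge\Phi$ and Lemma~\ref{lem:dual}.

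Take the slopes of $Z$ as variables, so that each value $F_i(\theta)$ is linear in them. Let $\Theta_i$ consist of $\pm C$ and of the points of $[-C,C]$ that lie in $\Theta$ or in $\Theta+c_a$ for some $a\in\A_i^{in}$. It contains all breakpoints of $F_i$ in $[-C,C]$. By \eqref{eq:separate}, $\hW(x)\le\tau$ holds if and only if there are a schedule $Z$ and numbers $\phi_{ig}$ with
\begin{subequations}\label{eq:lp}
\begin{align}
&\phi_{ig}\ge\theta(w_ig-y_i)-F_i(\theta), && i\in[n],\ g\in\Gamma_i,\ \theta\in\Theta_i,\\
&\sum_{i\in[n]}\phi_{i\delta_i}-F_0(0)\le\tau, && \forall\delta\in D.\label{eq:lp:robust}
\end{align}
\end{subequations}
It remains to reformulate \eqref{eq:lp:robust}. We use the usual encoding of a lattice as a closure problem \citep{picard1976,hochbaum1994}. Represent $\delta\in D$ by the binary vector with $\chi_{ig}=1$ if and only if $\delta_i\ge g$. It satisfies
\begin{equation}\label{eq:order}
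0\le\chi\le1,\qquad \chi_{ig}=1\ \text{ if } g=\lo_i,\qquad \chi_{ig}\le\chi_{jg'}\ \text{ if } g'\le\mu^{ig}_j .
\end{equation}
Conversely, a binary solution $\chi$ of \eqref{eq:order} represents the point $\bigvee\{\mu^{ig}:\chi_{ig}=1\}\in D$. The system \eqref{eq:order} is totally unimodular. Moreover, $\phi_{i\delta_i}$ is a telescoping sum that is linear in $\chi$, and whose coefficients are linear in $\phi$. Hence \eqref{eq:lp:robust} is an ordinary robust linear constraint over the polytope \eqref{eq:order}, and we dualize it. Adding the description of $\X_0$ by two flows completes the formulation.
\end{proof}

The next lemma shows that nothing is lost when $\Theta=\Z$. Its proof uses the comonotone coupling that underlies the Lov\'asz extension; see \citet{bach2019}. It can also be seen as the dual of a layered minimum cut construction in the manner of \citet{ishikawa2003}.

\begin{lemma}\label{lem:exact}
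Let $w\ge0$, $y$ and $u\ge0$ be arbitrary data $x$ for which $Q(x,\cdot)$ is finite on $D$. There is a $\Z$-schedule $Z$ such that $\Lag(Z;p,\delta)\le W_D(x)$ for all $\delta\in D$ and $p\in[-2C,2C]^n$.
\end{lemma}
\begin{proof}
For a $\Z$-schedule, each $F_i$ is affine between consecutive integers, so it suffices to consider integer $p$. Only finitely many slopes matter, they range over a box, and $\Lag$ is affine in them. By the minimax theorem, it is enough to find, for every random pair $(p,\delta)$ with values in $\{-2C,\dots,2C\}^n\times D$, a schedule with $\E\,\Lag(Z;p,\delta)\le W_D(x)$.

Let $\omega$ be uniform on $(0,1)$, and let $p_i^*$ and $\delta_i^*$ be the $\omega$-quantiles of $p_i$ and $\delta_i$. Then $\delta^*\in D$, because
\[
\delta^*=\bigwedge_{D'\subseteq D:\ \Prob(\delta\in D')\ge\omega}\ \ \bigvee_{\delta'\in D'}\delta' .
\]
The rearrangement inequality gives $\E[p_i\delta_i]\le\E[p_i^*\delta_i^*]$, and every other term of $\Lag$ depends on a single coordinate. Since $w\ge0$, we obtain $\E\,\Lag(Z;p,\delta)\le\E\,\Lag(Z;p^*,\delta^*)$ for every $Z$.

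For $a=(i,j)$, put $\pi_a(\theta)=\Prob(p_j^*-c_a>\theta)-\Prob(p_i^*>\theta)$. This function is constant between consecutive integers. Let $Z_a$ have slope $u_a$ where $\pi_a>0$ and slope $0$ elsewhere. The two events in $\pi_a$ are increasing in $\omega$, hence nested, so $\pi_a(\theta)_+=\Prob(p_i^*\le\theta<p_j^*-c_a)$. Therefore
\[
\E\bigl[Z_a(p_j^*-c_a)-Z_a(p_i^*)\bigr]=\int Z_a'\,\pi_a\,d\theta=u_a\int(\pi_a)_+\,d\theta=u_a\,\E(p_j^*-c_a-p_i^*)_+ .
\]
It follows that $\E\,\Lag(Z;p^*,\delta^*)=\E\,\Phi(x;p^*,\delta^*)\le W_D(x)$.
\end{proof}

\begin{corollary}\label{cor:exact}
If $\U=\USB$ with integer $\hat\delta$ and $\gamma$, then $W$ has an exact linear formulation of size polynomial in the input length, $C$ and $\max_i\gamma_{ii}$.
\end{corollary}
\begin{proof}
The system \eqref{eq:smooth} is totally unimodular. Hence $D=\USB\cap\Z^n$ is a scenario lattice with $W_D=W$, and $\mu^{ig}$ is the least element of $\USB\cap\{\delta_i\ge g\}$. Apply Lemmas~\ref{lem:lp} and~\ref{lem:exact} with $\Theta=\{-2C,\dots,2C\}$.
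\end{proof}

\subsection{Reducing the Number of Prices}\label{sec:smoothing}

We now replace the integer prices by a geometric grid. Rounding the prices themselves does not work: a cheap arc between two nodes with very high prices may carry a large flow and account for most of the cost. We therefore keep all costs and prices exact and regularize the schedule instead. A schedule can be viewed as a flow over time with transit times $c_a$, and our argument is related to the averaging of such flows by \citet{fleischer2007}. Here we average over dilations of the price axis.

Fix $\sigma\in(0,1/2]$ and $h\in(0,1]$, and let $\Theta_h=\{0\}\cup\{\pm(1+h)^l: l=0,1,\dots\}$. A \emph{cell} is the closed interval between two consecutive grid points. For a continuous function $Y$, define
\[
(SY)(\theta)=\frac1\sigma\int_{1-\sigma}^1\frac{Y(\lambda\theta)}{\lambda}\,d\lambda,
\]
and let $TY$ be the piecewise linear interpolant of $SY$ on $\Theta_h$. The operator $T$ is linear and order preserving, and it fixes the function $\theta\mapsto\theta$. It maps the constant $1$ to
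\[
\kappa=-\sigma^{-1}\ln(1-\sigma)\le1+\sigma,
\]
and $(TY)(0)=\kappa Y(0)$. The values of $TY$ on $[-C,C]$ depend only on the values of $Y$ on $[-2C,2C]$. The key property is that $T$ almost commutes with shifts, with an error that does not grow with $\theta$.

\begin{lemma}\label{lem:commute}
Let $Y$ be continuous and affine between consecutive integers, with slopes in $[0,v]$. Let $c\ge0$ be an integer and $Y_c(\theta)=Y(\theta-c)$. Then $TY$ has slopes in $[0,v]$, and
\[
(TY)(\theta-c)\ge(TY_c)(\theta)-2cvh/\sigma,\qquad\forall\theta\in\R.
\]
\end{lemma}
\begin{proof}
For $\theta\neq0$, the derivative $(SY)'(\theta)$ is the average of $Y'$ between $(1-\sigma)\theta$ and $\theta$. This proves the claim on the slopes. Put $\Delta=Y-Y_c$, which takes values in $[0,cv]$.

Let $\theta$ and $\theta'$ lie in a cell that does not contain $0$, with $1\le\theta'/\theta\le1+h$. The uniform distributions on the two averaging intervals are at total variation distance at most $(\theta'-\theta)/(\sigma\theta')\le h/\sigma$. Hence $|(SY)'(\theta')-(SY)'(\theta)|\le vh/\sigma$. Also,
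\[
(S\Delta)(\theta')-(S\Delta)(\theta)=\frac1\sigma\int_\theta^{\theta'}\frac{\Delta(s)}s\,ds-\frac1\sigma\int_{(1-\sigma)\theta}^{(1-\sigma)\theta'}\frac{\Delta(s)}s\,ds ,
\]
and both terms lie in $[0,cvh/\sigma]$. On the cells $[-1,0]$ and $[0,1]$, the functions $Y$ and $\Delta$ are affine, and so are $SY$ and $S\Delta$. It follows that $TY-SY$ is $(vh/\sigma)$-Lipschitz on $\R$, and that $|T\Delta-S\Delta|\le cvh/\sigma$.

Since $\lambda(\theta-c)\ge\lambda\theta-c$ for $\lambda\le1$ and $Y$ is nondecreasing, we have $(SY)(\theta-c)\ge(SY_c)(\theta)$. Combining these facts,
\begin{align*}
(TY)(\theta)-(TY)(\theta-c)&\le(SY)(\theta)-(SY)(\theta-c)+cvh/\sigma\\
&\le(S\Delta)(\theta)+cvh/\sigma\le(T\Delta)(\theta)+2cvh/\sigma .
\end{align*}
The claim follows from $T\Delta=TY-TY_c$.
\end{proof}

\begin{proposition}\label{prop:prices}
Let $h=\sigma^2/m$ and $\Theta=\Theta_h\cap[-4C,4C]$, so that $|\Theta|=O(m\sigma^{-2}\log 2C)$. Then $\hW\le(1+\sigma)W_D+4\sigma W$ on $\X_0$.
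\end{proposition}
\begin{proof}
Fix $x\in\X_0$. By \eqref{eq:two}, an optimal flow for any scenario in $\B$ satisfies $c_az_a\le2W(x)$ on every arc. Hence $Q(x,\cdot)$ is unchanged on $\B$ if we lower the capacities to $\tilde u_a=\min\{u_a,2W(x)/c_a\}$, with $\tilde u_a=u_a$ when $c_a=0$. Let $Z$ be the schedule given by Lemma~\ref{lem:exact} for these capacities, and put $\widetilde Z_a=TZ_a$.

By Lemma~\ref{lem:commute}, $\widetilde Z$ is a $\Theta$-schedule, and its node functions in \eqref{eq:separate} satisfy
\[
\widetilde F_i\ge TF_i-\sum_{a\in\A_i^{in}}2c_a\tilde u_ah/\sigma,\qquad i\in\{0\}\cup[n].
\]
Summed over all nodes, the error terms are at most $4mhW(x)/\sigma=4\sigma W(x)$. Fix $\delta\in D$ and let $Y_i(\theta)=\theta(w_i\delta_i-y_i)-F_i(\theta)$. For $p\in[-C,C]^n$, the properties of $T$ give
\begin{align*}
\Lag(\widetilde Z;p,\delta)-4\sigma W(x)&\le-(TF_0)(0)+\sum_{i\in[n]}(TY_i)(p_i)\\
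&\le\kappa\Bigl(-F_0(0)+\sum_{i\in[n]}\max_{|\theta|\le2C}Y_i(\theta)\Bigr)\le\kappa\,W_D(x),
\end{align*}
where the last step is Lemma~\ref{lem:exact}.
\end{proof}

\subsection{Reducing the Number of Scenarios}\label{sec:scenarios}

It remains to find a scenario lattice with few values in each coordinate. By \eqref{eq:two}, the convex function $Q(x,\cdot)$ stays between $0$ and $2W(x)$ on $\B$, so it can be steep only near the boundary of $\B$. This suggests a grid that is geometric towards both ends of each interval.

\begin{lemma}\label{lem:scenarios}
Let $1/\sigma\ge2$ be an integer. In time polynomial in the input length and $1/\sigma$, one can compute the sets $\Gamma_i$ and the vectors $\mu^{ig}$ of a scenario lattice $D$ with $W_D\le(1+2\sigma)W$ on $\X_0$.
\end{lemma}
\begin{proof}
The inequalities of \eqref{eq:epi} have polynomial encoding length, and so do its vertices \citep[Lemma~6.2.4]{gls1988}. We can therefore compute $\tau_0>0$, of polynomial encoding length, such that every vertex $(x,\tau)$ has $\tau=0$ or $\tau\ge\tau_0$. Let $K$ be the least nonnegative integer with
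\[
(1+\sigma)^{-K}\,C\max_{x\in\X}\sum_{i\in[n]}w_i(\hi_i-\lo_i)\le\sigma\tau_0 .
\]
It is polynomial in the input length and $1/\sigma$. Let $\Gamma_i$ consist of the points $\lo_i+t(\hi_i-\lo_i)$ with
\[
t\in\{0,1\}\cup\left\{\tfrac12(1+\sigma)^{-l},\ 1-\tfrac12(1+\sigma)^{-l}\;\middle|\;l=0,\dots,K\right\}.
\]
Except for the two end cells, each cell has length at most $\sigma$ times its distance to $\{\lo_i,\hi_i\}$. Write $g^-$ and $g^+$ for the predecessor and successor of $g$ in $\Gamma_i$, or for $g$ itself when these do not exist. Define
\[
D=\left\{g\in\Gamma_1\times\dots\times\Gamma_n\;\middle|\;\exists\delta\in\U:\ g_i^-\le\delta_i\le g_i^+\ \ \forall i\in[n]\right\}.
\]
The maps $g\mapsto g^\pm$ are nondecreasing and $\U$ is a lattice, so $D$ is a lattice. It contains all corners of every product of cells that meets $\U$, so $\U\subseteq\conv D$. Whether $D$ has an element with prescribed values in two coordinates is a linear feasibility problem. Polynomially many such problems determine all the vectors $\mu^{ig}$.

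We first prove the bound at a vertex $(x,W(x))$ of \eqref{eq:epi}. If $W(x)=0$, then $W_D(x)=0$ by \eqref{eq:two}. Otherwise $W(x)\ge\tau_0$. Let $g\in D$, and take $\delta\in\U$ such that $g_i$ and $\delta_i$ lie in a common cell for each $i$. Put $\delta_i'=\delta_i$ if that cell is an end cell, and $\delta_i'=g_i$ otherwise. Then $\delta''=\delta+(\delta'-\delta)/\sigma$ lies in $\B$. By convexity and \eqref{eq:two},
\[
Q(x,\delta')\le(1-\sigma)Q(x,\delta)+\sigma Q(x,\delta'')\le(1+\sigma)W(x).
\]
By \eqref{eq:lipschitz} and the choice of $K$, we get $Q(x,g)\le Q(x,\delta')+\sigma\tau_0\le(1+2\sigma)W(x)$.

Finally, the convex set $\{(x,\tau): x\in\X_0,\ W_D(x)\le(1+2\sigma)\tau\}$ contains all vertices of \eqref{eq:epi} and is closed under increasing $\tau$. Since $\X_0$ is bounded, it contains all of \eqref{eq:epi}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
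Let $\U$ be a smooth uncertainty set, or any other rational polytope that is a lattice. For every network and every $\epsilon\in(0,1]$, one can construct, in time polynomial in the input length and $1/\epsilon$, a linear formulation of a function $\hW$ with
\[
W(x)\le\hW(x)\le(1+\epsilon)W(x),\qquad\forall x\in\X .
\]
In particular, problem \eqref{eq:prob} has a fully polynomial-time approximation scheme.
\end{theorem}
\begin{proof}
Take $\sigma=1/\lceil8/\epsilon\rceil$, the grid $\Theta$ of Proposition~\ref{prop:prices} and the lattice $D$ of Lemma~\ref{lem:scenarios}. The number of grid points and their encoding lengths are polynomial in the input length and $1/\epsilon$. Lemma~\ref{lem:lp} gives the formulation and the lower bound. On $\X_0$, the ratio of $\hW$ to $W$ is at most $(1+\sigma)(1+2\sigma)+4\sigma\le1+8\sigma$. Outside $\X_0$, both functions are infinite. Since $f^\top x\ge0$, a minimizer of $f^\top x+\hW(x)$ is $(1+\epsilon)$-optimal for \eqref{eq:prob}.
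\end{proof}

\begin{remark}
The guarantee holds for every $x$, so integrality constraints may be added to the first stage. Fully adjustable facility location and network design problems then become mixed-integer linear programs of polynomial size, with the same guarantee and no new integer variables. The schedule serves only to certify the cost. Once $\delta$ is observed, the decision maker solves the minimum-cost flow problem \eqref{eq:recourse}.
\end{remark}

\section{The Complexity of Exact Solution}\label{sec:exact}

In this section we show that $\epsilon$ cannot be removed from Theorem~\ref{thm:main}. We first observe that hardness requires large numbers both in the network and in the uncertainty set. This follows by combining known tools.

\begin{proposition}\label{prop:pseudo}
Problem \eqref{eq:prob} can be solved exactly in time polynomial in the input length and $C$. If $\U=\USB$ with integer $\hat\delta$ and $\gamma$, it can also be solved exactly in time polynomial in the input length and $\max_i\gamma_{ii}$.
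\end{proposition}
\begin{proof}
By the equivalence of separation and optimization \citep[Theorem~6.4.9]{gls1988}, it suffices to separate over \eqref{eq:epi}. The cut conditions are separated by maximum flow computations, so it remains to maximize $\Phi(x;p,\delta)$ for $x\in\X_0$.

The function $\Phi$ is a sum of linear terms, nonnegative multiples of $p_i\delta_i$ and concave functions of $p_j-p_i$. It is therefore supermodular in $(p,\delta)$. Maximizing over a lattice in one argument preserves supermodularity in the other \citep[Theorem~2.7.6]{topkis1998}. Thus $p\mapsto\max_{\delta\in\U}\Phi(x;p,\delta)$ is supermodular on $\{-C,\dots,C\}^n$, and $Q(x,\cdot)$ is supermodular on $\USB\cap\Z^n$. Both functions are evaluated by linear programming. The encoding \eqref{eq:order} turns either domain into a family of sets closed under union and intersection, with a known description. Over such a family, a supermodular function can be maximized in time polynomial in the size of the ground set \citep[Section~10.3]{gls1988}.
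\end{proof}

For the hardness proof, a \emph{difference system} is a polytope defined by bounds on variables $v_1,v_2,\dots$ and by inequalities $v_i-v_j\le c_{ij}$. It is \emph{ordered} if $i<j$ in each such inequality. Let $\Psi$ be the piecewise linear function that interpolates $s^2$ at the integers. The next lemma represents exponentially many pieces of $\Psi$ by a small system. It is a version of the folding construction of \citet{bental2001}, written with differences only. It plays the role of the networks of \citet{zadeh1973}, which \citet{disser2019} used for hardness proofs.

\begin{lemma}\label{lem:fold}
Given rationals $q>0$ and $b$ and a closed bounded rational interval $I$, one can construct in polynomial time an ordered difference system with a variable $s\in I$, and an affine function whose minimum over the other variables equals $\Psi((s-b)/q)$ for every $s\in I$.
\end{lemma}
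\begin{proof}
By scaling and translating all variables, we may assume that $q=1$ and $b=0$. Choose $L$ with $I\subseteq[-2^L,2^L]$. Use variables $\alpha_l,\beta_l$ for $l=-1,\dots,L$, with $\alpha_L=s$ and $\beta_L=0$. Let $t_{-1}=0$ and $t_l=2^l$ for $l\ge0$, and impose
\[
\alpha_l\ge\max\{\alpha_{l+1},\beta_{l+1}\}-t_l,\qquad \beta_l\le\min\{\alpha_{l+1},\beta_{l+1}\},\qquad l=-1,\dots,L-1.
\]
These are difference inequalities, ordered by $\beta_{-1},\dots,\beta_L,\alpha_L,\dots,\alpha_{-1}$. Writing $d_l=\alpha_l-\beta_l$, we minimize $d_{-1}+\sum_{l=0}^{L-1}(2^{l+1}d_l+4^l)$.

Given level $l+1$, the attainable values of $d_l$ are exactly those with $d_l\ge|d_{l+1}|-t_l$. Let $V_l(d)$ be the minimum of the terms of index below $l$ when $d_l=d$. Then $V_0(d)=|d|$ and
\[
V_{l+1}(d)=\min\left\{V_l(d')+2^{l+1}d'+4^l\;\middle|\;d'\ge|d|-2^l\right\}.
\]
By induction, $V_l$ is $(2^{l+1}-1)$-Lipschitz, so the minimum is attained at $d'=|d|-2^l$. Since $\Psi$ is even and $\Psi(d'+2^l)=\Psi(d')+2^{l+1}d'+4^l$, a second induction gives $V_l=\Psi$ on $[-2^l,2^l]$. The solution in which the displayed constraints are tight is optimal, and its variables lie in $[-2^{L+1},2^{L+1}]$. We may therefore impose these bounds.
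\end{proof}

\begin{theorem}\label{thm:hard}
Computing $W(x)$ is NP-hard, even for an uncapacitated network and $\U=\USB$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Simultaneous Incongruences}: given positive integers $b_k,q_k$ for $k\in[K]$, is there an integer $s$ with $s\not\equiv b_k\pmod{q_k}$ for all $k$? This problem is NP-complete \citep[Problem~AN2]{garey1979}. Put $N=\prod_kq_k$, $\Psi_k(s)=\Psi((s-b_k)/q_k)$ and
\[
J(s)=\sum_{k\in[K]}\bigl(2\Psi_k(s)-\Psi_k(s-1)-\Psi_k(s+1)\bigr).
\]
By convexity, $J(s)\le0$. Equality holds if and only if $(s-1,s+1)$ contains no point of any $b_k+q_k\Z$, and in that case $\lfloor s\rfloor$ is a solution. Conversely, an integer solution may be taken in $[0,N]$ and has $J(s)=0$. So the answer is yes if and only if $\max_{s\in[0,N]}J(s)=0$.

\medskip\noindent\textbf{A bilinear program.}
We have $\Psi(v)=\max_{r\in\R}\{(2r+1)v-r-\Psi(r)\}$, with the maximum attained at $r=\lfloor v\rfloor$. Substituting $r=q_k\rho_k/4$, we can write $2\Psi_k(s)$ as the maximum, over $\rho_k$ in a bounded interval, of $s\rho_k-2\Psi(q_k\rho_k/4)$ plus an affine function of $(s,\rho_k)$. Now $\Psi$ occurs only with negative coefficients, and we apply Lemma~\ref{lem:fold} to every occurrence. This gives
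\begin{equation}\label{eq:bilinear}
\max_{s\in[0,N]}J(s)=\max_{p\in P,\ v\in P'}\ s\sum_{k\in[K]}\rho_k+\ell(p)+\ell'(v).
\end{equation}
Here $\ell$ and $\ell'$ are affine, $P$ is a difference system whose variables include the $\rho_k$, and $P'$ is a difference system whose variables include $s$. The system $P'$ is ordered, because it consists of ordered systems that share only $s$. Translating $P$ or $P'$ changes only $\ell$ and $\ell'$.

\medskip\noindent\textbf{The uncertainty set.}
Replace each variable $v_i$ of $P'$ by $v_i-i\Lambda$, for a large number $\Lambda$. The bounds on the variables then imply $v_i>v_j$ for $i<j$, so each inequality $v_i-v_j\le c_{ij}$ is equivalent to $|v_i-v_j|\le c_{ij}$. Add one coordinate for each variable of $P$, tied to $s$ by an edge of weight $0$. The result is a set of the form \eqref{eq:smooth}.

\medskip\noindent\textbf{The network.}
Translate $P$ so that it contains the origin. With $p_0=0$, all its constraints read $p_j-p_i\le c_a$ with $c_a\ge0$, and each becomes an uncapacitated arc $a=(i,j)$. Set $w_i=1$ at the nodes of the $\rho_k$, and $w_i=0$ at the other nodes of $P$. Let $-y_i$ be the coefficient of $p_i$ in $\ell$. By duality, the cost of this part of the network is $\max_{p\in P}\{s\sum_k\rho_k+\ell(p)\}$, up to a known constant.

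Finally, let $\ell_i'$ be the coefficient of $v_i$ in $\ell'$, and set $w_i=1$ at the node of $v_i$. If $\ell_i'\ge0$, give that node a single arc $(0,i)$ of cost $\ell_i'$, and let $y_i$ be the lower bound of $v_i$. Otherwise, give it a single arc $(i,0)$ of cost $-\ell_i'$, and let $y_i$ be the upper bound. These nodes contribute $\ell'(v)$ plus a known constant. Hence $W(x)$ equals \eqref{eq:bilinear} plus a known constant.
\end{proof}

\section{Uncertainty Sets That Are Not Lattices}\label{sec:converse}

We now drop Assumption~\ref{ass:lattice} and ask whether other models of dependence enjoy similar guarantees. Call a class $\mathscr C$ of nonempty rational polytopes \emph{closed} if it is closed under Cartesian products and under nonempty intersections with rational boxes. These operations correspond to putting unrelated groups of parameters into one model and to adding bounds on individual parameters. The smooth uncertainty sets form a closed class, and so do the polytopes of the form \eqref{eq:weighted}.

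\begin{theorem}\label{thm:dichotomy}
Let $\mathscr C$ be a closed class. If every member of $\mathscr C$ has the form \eqref{eq:weighted}, then Proposition~\ref{prop:affine} and Theorem~\ref{thm:main} apply to all of $\mathscr C$. Otherwise, the following hold for $\U\in\mathscr C$, already on uncapacitated networks with costs in $\{0,1\}$.
\begin{enumerate}[label=(\roman*)]
\item It is NP-hard to decide whether $W(x)>0$. Hence the optimal value of \eqref{eq:prob} cannot be approximated within any finite factor in polynomial time, unless $\mathrm P=\mathrm{NP}$.
\item There are instances of input length polynomial in $N$ for which every linear formulation of a function $\hW$ with $W\le\hW\le\rho W$, for any finite $\rho$, has $2^{\Omega(\sqrt N)}$ inequalities.
\item There is an instance with $W(x)=0$ in which every affine rule has positive worst-case cost.
\end{enumerate}
\end{theorem}
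\begin{proof}
By Veinott's theorem, in the second case some $R_0\in\mathscr C$ is not a lattice. Replacing $(\delta,y)$ by $(-\delta,-y)$ and reversing all arcs leaves $Q$ unchanged and exchanges $\vee$ with $\wedge$. So we may assume that $t=\xi'\vee\xi''\notin R_0$ for some $\xi',\xi''\in R_0$. This is an open condition, so we may take both points rational. Let $R=R_0\cap[\xi'\wedge\xi'',t]\in\mathscr C$ and $I=\{i:\xi_i'=t_i\}$. For $\xi\in R$, define
\[
\alpha(\xi)=\sum_{i\in I}(t_i-\xi_i),\qquad \beta(\xi)=\sum_{i\notin I}(t_i-\xi_i).
\]
Both functions are nonnegative on $R$, and $\alpha(\xi')=\beta(\xi'')=0$. Since $t\notin R$, the rational number $\eta=\min_R(\alpha+\beta)$ is positive.

Let $H$ be a graph with arbitrarily oriented edges, let $\omega\in[0,1]^{V(H)}$ and let $k\ge0$. We build the following network.
\begin{itemize}
\item Each vertex $v$ of $H$ is a node with fixed demand $\eta\omega_v$ and a free arc to $0$.
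\item Each edge $e=(v,v')$ has its own uncertain vector $\xi^e\in R$. Coordinate $i$ of this vector is a node with net demand $\xi_i^e-t_i\le0$. Its only arc is free, and leads to $v$ if $i\in I$ and to $v'$ otherwise.
\item A depot holds $\eta k$ units. It has free arcs to $0$ and to every vertex of $H$, and it can buy from node $0$ at unit cost.
\end{itemize}
The nodes with fixed demand have $w_i=0$. We assign to them coordinates of further copies of $R$, and turn unused coordinates into isolated nodes with $w_i=y_i=0$. Thus $\U$ is a power of $R$ and belongs to $\mathscr C$.

After its edges have supplied it, vertex $v$ still needs
\[
d_v=\eta\omega_v-\sum_{e=(v,\cdot)}\alpha(\xi^e)-\sum_{e=(\cdot,v)}\beta(\xi^e),
\]
so $Q=\bigl(\sum_v(d_v)_+-\eta k\bigr)_+$. For $X\subseteq V(H)$, the maximum of $\sum_{v\in X}d_v$ over $\U$ is $\eta(\omega(X)-e(X))$, where $e(X)$ is the number of edges inside $X$. As $\omega\le1$, removing an endpoint of such an edge from $X$ does not decrease this value. Therefore
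\begin{equation}\label{eq:stable}
W=\eta\Bigl(\max_{X\text{ stable in }H}\omega(X)-k\Bigr)_+ .
\end{equation}

\noindent\textbf{Proof of (i).} For $\omega\equiv1$, equation \eqref{eq:stable} says that $W>0$ if and only if $H$ has a stable set of size greater than $k$.

\medskip\noindent\textbf{Proof of (ii).} Let $k=1$ and let $\omega$ be the first-stage decision. The zero set of $\hW$ is that of $W$, namely $\{\omega\ge0:\omega(X)\le1\text{ for all stable }X\}$. This is the antiblocker of the stable set polytope of $H$. By linear programming duality \citep{martin1991}, a formulation of it with $r$ inequalities gives a formulation of the stable set polytope with $r+O(|V(H)|)$ inequalities. There are graphs on $N$ vertices for which every such formulation has $2^{\Omega(\sqrt N)}$ inequalities \citep{fiorini2015}.

\medskip\noindent\textbf{Proof of (iii).} Let $H$ be a triangle, $\omega\equiv1$ and $k=1$, so that $W=0$. Under any feasible rule, the depot sends at least $(d_v)_+$ units to $v$. Consider a scenario with $\xi^e=(\xi'+\xi'')/2$ for every $e$. For each $v$, it is the midpoint of two scenarios in $\U$, one of which has $d_v=\eta$. In this scenario an affine rule therefore sends at least $\eta/2$ units to each of the three vertices, and must buy at least $\eta/2$ units.
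\end{proof}

\begin{example}
The budget set $\{\delta\in\R^2_+:\delta_1+\delta_2\le1\}$ is not a lattice, as it contains $(1,0)$ and $(0,1)$ but not $(1,1)$. Thus all three guarantees are lost if \eqref{eq:smooth} is extended by bounds on sums $\delta_i+\delta_j$, which is the natural way to express negative dependence. In contrast, bounds on the ratios $\delta_i/\delta_j$ of positive parameters have the form \eqref{eq:weighted} and preserve them.
\end{example}

\section{Summary and Conclusion}\label{sec:conclusion}

We have determined which closed classes of polyhedral uncertainty sets make two-stage robust network flow problems tractable. They are exactly the classes of weighted smooth sets. For these, affine rules are within a factor $2$ of the optimum, a linear program of fully polynomial size is within a factor $1+\epsilon$, and exact solution is weakly NP-hard. For every other closed class, no finite factor is possible. Bounds on pairwise differences, which were proposed for their physical meaning, are in this sense the only polyhedral model of dependence compatible with tractable network recourse.

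The results have limitations. A lattice contains the scenario in which all parameters are at their largest, so it cannot express a budget. We have not optimized the size of the formulation or tested it numerically. The treatment of more than two stages, and of several commodities that share capacities, is left open.

\end{document}
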